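# THE NUMBER OF AUXILIARY VARIABLES IN AN ADDITIVE PENALTY FUNCTION FOR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic objective penalty function of Jiang, Meng, Shen, and Xu replaces a convex lower level problem by a few sums over its constraints, without multipliers. This paper determines how many auxiliary variables a function of this kind needs in order to describe the lower level solutions correctly. The lower level is convex, satisfies the Slater condition, and has $m\ge2$ variables. Each sum applies one function to all constraints, and the number of sums is independent of the number of constraints. For continuous summands definable in $R_{\rm an,exp}$, the least number of auxiliary variables is proved to be exactly $m-1$. An explicit function attains this bound, and its approximate global minimizers are shown to give a convergent algorithm for feasible programs with a coercive objective. Furthermore, for semialgebraic formulas with sums nested to depth $\ell$, the least number lies between $\lceil (m-2)/\ell\rceil$ and $\lceil (m-1)/\ell\rceil+1$.

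**Keywords** Auxiliary variable, bilevel programming, lower bound, penalty function.

## 1 Introduction

The subject of this paper is the bilevel program

$$
\begin{aligned}
\text{(BP)}\quad \min_{x,y}\quad & f_1(x,y)\\
\text{s.t.}\quad & g_i(x,y)\le 0,\ i\in I,\\
& y\in\arg\min_{y'}\{f_2(x,y')\mid h_j(x,y')\le0,\ j\in J=\{1,\dots,q\}\},
\end{aligned}
$$

where $x\in R^n$, $y\in R^m$, $m\ge2$, and $I$ is finite. We assume throughout:

**(A)** The functions $f_2$ and $h_j$ are continuously differentiable and convex in $y$. For every $x$ there is a $\hat y$ with $h_j(x,\hat y)<0$ for all $j\in J$.

Penalty methods for (BP) need a function that measures lower level optimality. Marcotte and Zhu[1] and Ye, Zhu, and Zhu[2] studied penalties of gap function type, which contain an inner optimization problem. Lü, et al.[3] used the Karush–Kuhn–Tucker (KKT) conditions, and Yao, et al.[4] used a regularized gap function. Both add $q$ multipliers as variables. Such variables can create artificial local solutions[5, 6], which is one reason to avoid them. When the active gradients are linearly independent, the multiplier function of Glad and Polak[7] eliminates them, but (A) does not give linear independence.

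Continuing [8], Jiang, Meng, Shen, and Xu[9] proposed a residual with neither multipliers nor an inner problem. With $t_+=\max\{t,0\}$, $Q(t)=t_+^2$, and a fixed $N<\min f_2$, its lower level part is

$$
\sum_{j\in J}Q(h_j)+\Big\|(f_2-N)_+\nabla_yf_2+N^2\sum_{j\in J}(h_j)_+\nabla_yh_j\Big\|^2. \tag{1}
$$

The constraints enter through only $m+1$ scalar sums, however large $q$ is. According to Lemma 3.3 of [9], the zeros of (1) are the lower level solutions. In fact, (1) vanishes only at feasible points with $\nabla_yf_2=0$ (see Example 1). We ask whether a better formula of the same kind exists, and how many auxiliary variables it must have.

The closest lower bounds known to us concern sum-decompositions of symmetric functions[10]. Wagstaff, et al.[11] proved that the maximum of $q$ numbers needs $q$ continuous sums. Syed, Nambiar, and Siegel[12] gave lower bounds for universal representations with vector inputs. Those bounds concern computing a function, with no auxiliary variables. A residual only has to have the right zeros, and its auxiliary variables may depend on all the data, so different arguments are required.

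In Section 2 we prove that $m-1$ auxiliary variables are necessary and sufficient for continuous tame summands, a class that includes continuous formulas with max, roots, exp, and log. With $m-1$ variables, $3m+4$ sums suffice for every $q$. With fewer, the number of sums must grow at least linearly in $q$. In Section 3 we allow semialgebraic sums nested to depth $\ell$. The least number of variables is then about $m/\ell$, and we determine it to within two. To our knowledge these results are new.

Some ingredients are borrowed. Counting dimensions and differentials of real messages goes back to Mount and Reiter[13] and Abelson[14]. The weights in Theorem 2.5 adapt the plus-function formula for least-norm solutions[15], and Theorem 3.3 adapts bit extraction[16].

## 2 Additive Penalty Function for (BP)

At a point $(x,y)$, write $a=\nabla_yf_2$, $b_j=\nabla_yh_j$, $D_0=(f_2,a)$, and $D_j=(h_j,b_j)$. An *additive residual* with $k$ auxiliary variables and $r\ge1$ sums is a function

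$$
E(x,y,z)=\Phi\Big(D_0,z,\sum_{j\in J}\psi(D_0,D_j,z)\Big),\qquad z\in R^k,
$$

where $\psi$ takes values in $R^r$ and $\Phi\ge0$. It *accepts* $(x,y)$ if $E(x,y,z)=0$ for some $z$. It is *valid* if, for every $q$ and every problem satisfying (A), it accepts exactly the pairs in which $y$ solves the lower level at $x$. The corresponding objective penalty function is

$$
F(x,y,z;M)=Q(f_1(x,y)-M)+M^2\Big[\sum_{i\in I}Q(g_i(x,y))+E(x,y,z)\Big]. \tag{2}
$$

Formula (1) has $k=0$ and $r=m+1$.

Continuity alone gives no useful count, since a space-filling curve replaces $z$ by one variable. We call a set or function *tame* if it is definable in the o-minimal structure $R_{\rm an,exp}$. Tame functions include semialgebraic functions, exp, and log, and are closed under composition. We use the following facts[17, 18].

- A tame function of $(w,t)$, $t\in R$, is analytic on each cell of a finite decomposition. Each cell is a graph $t=\xi(w)$ or a band between such graphs, possibly unbounded. We call the functions $\xi$ the *boundaries*. For semialgebraic functions the decomposition is semialgebraic.
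- Projection does not increase the dimension of a tame set, and a tame set with finite fibers over a set of dimension $e$ has dimension at most $e$.
- If $\Gamma$ is tame and nonempty, then $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.

Both lower bounds use the same test problems. Let $1\le d\le m-1$. Choose $v_1,\dots,v_d\in R^{m-2}$ whose only linear relation, up to a factor, is $\sum_iv_i=0$. For nonempty finite lists of real numbers $T=(T_1,\dots,T_d)$, consider

$$
\mathrm L(T)\qquad \min_y\ y_m+\tfrac12\|y\|^2\quad\text{s.t.}\quad (v_i,t,-1)\cdot y\le0,\quad t\in T_i,\ i=1,\dots,d.
$$

This strongly convex quadratic program satisfies (A), with $\hat y$ the last unit vector $e_m$. We always evaluate it at $(x,y)=(0,0)$. Put $H=\{c\in R^d\mid\sum_ic_i=0\}$.

**Lemma 2.1** *The origin solves* $\mathrm L(T)$ *if $\sum_i\min T_i=0$, and does not solve it if $\sum_i\min T_i>0$.*

*Proof* The KKT conditions at the origin ask for nonnegative weights on the entries such that every list has total weight $1/d$ and the weighted sum of all entries is zero. In the first case, put weight $1/d$ on each minimum. In the second case, every such weighted sum is positive. ∎

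**Lemma 2.2** *Let $\gamma:[c,c+\varepsilon)\to R^r$ be continuous, and continuously differentiable on $K=(c,c+\varepsilon)$. Suppose that $t_1,\dots,t_p\in K$ and that the vectors $\gamma'(t_j)$ span $V=\operatorname{span}\gamma'(K)$. Then there are $t'_0,\dots,t'_p\in K$ with*

$$
\sum_{j=0}^p\gamma(t'_j)=\gamma(c)+\sum_{j=1}^p\gamma(t_j).
$$

*Proof* All differences of values of $\gamma$ lie in $V$. The map $(t'_1,\dots,t'_p)\mapsto\sum_{j\ge1}(\gamma(t'_j)-\gamma(t_j))$ from $K^p$ to $V$ is a submersion at $(t_1,\dots,t_p)$. So its image contains a neighborhood of $0$ in $V$. That neighborhood contains $\gamma(c)-\gamma(t'_0)$ when $t'_0\in K$ is close to $c$. ∎

**Theorem 2.3** *Suppose that $\psi$ is continuous and tame, $\Phi$ is arbitrary, $k\le m-2$, and*

$$
q\ge(k+1)(k+r+1).
$$

*Among the test problems with $q$ constraints, suppose that $E$ accepts the origin whenever it is a solution. Then $E$ also accepts the origin in one where it is not a solution. In particular, $E$ is not valid.*

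*Proof* Let $d=k+1$ and $p=k+r$. Let $\gamma_i(z,t)$ be the value of $\psi$ for the constraint with gradient $(v_i,t,-1)$. Cell decomposition gives a tame family of finite sets $B_i(z)$ such that $\gamma_i(z,\cdot)$ is analytic outside $B_i(z)$.

First, we choose the minima of the lists. The set

$$
\Gamma=\Big\{\xi\in R^d\ \Big|\ \sum_i\xi_i>0,\ \ \xi\in B_1(z)\times\dots\times B_d(z)\text{ for some }z\Big\}
$$

has dimension at most $k$ and is disjoint from $H$. Hence $\overline\Gamma\cap H$ is empty or has dimension less than $k=\dim H$. Take $c\in H\setminus\overline\Gamma$. For small $\varepsilon>0$, the product of the intervals $K_i=(c_i,c_i+\varepsilon)$ misses $\Gamma$. Therefore

$$
\text{for every } z \text{ there is an } i \text{ with } B_i(z)\cap K_i=\emptyset. \tag{3}
$$

Next, we choose the other entries. Let $W_i$ consist of the tuples $(t_1,\dots,t_p)$ with the following property: for some $z$ and some unit vector $\theta\in R^r$, every $t_j$ lies outside $B_i(z)$ and is an isolated zero of $\theta\cdot\partial_t\gamma_i(z,\cdot)$. A tame subset of $R$ has finitely many isolated points, so each pair $(z,\theta)$ gives finitely many tuples. Thus $\dim W_i\le k+r-1<p$. Choose $(t_{i1},\dots,t_{ip})\in K_i^p\setminus W_i$ and put $T_i=(c_i,t_{i1},\dots,t_{ip})$. Add copies of $c_1+1$ to $T_1$ until there are $q$ constraints.

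By Lemma 2.1 the origin solves $\mathrm L(T)$, so $E(0,0,z)=0$ for some $z$. Take $i$ as in (3), and put $\gamma=\gamma_i(z,\cdot)$. The vectors $\gamma'(t_{ij})$ span $\operatorname{span}\gamma'(K_i)$. Otherwise, for some unit vector $\theta$, the analytic function $\theta\cdot\gamma'$ would vanish at every $t_{ij}$ without vanishing identically on $K_i$. These zeros would be isolated, and the chosen tuple would lie in $W_i$.

Lemma 2.2 now replaces $c_i,t_{i1},\dots,t_{ip}$ by points of $K_i$ without changing any of the $r$ sums at this $z$. So $E$ still accepts the origin. The minimum of $T_i$ has strictly increased, and by Lemma 2.1 the origin is no longer a solution. ∎

Take the final test problem as the lower level, with $f_1=\|x\|^2+\|y\|^2$ and $I=\emptyset$. For every $M<0$, all minimizers of (2) then have $(x,y)=(0,0)$ and a zero penalty term, although this point is infeasible for (BP). Giving $\Phi$ and $\psi$ access to $x$, $y$, or higher derivatives does not help, because these are the same in all test problems.

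We now show that one more variable is enough. Put $\omega_j=(1+\|z\|^2h_j)_+$. Consider finitely many weight vectors $\lambda^\nu$, including $\lambda^0=\omega$, such that

$$
0\le\lambda^\nu_j\le\omega_j\big(1+4\|a\|^2\|b_j\|\,\|z\|\big). \tag{4}
$$

With $A^\nu=\sum_j\lambda_j^\nu$ and $P^\nu=\sum_j\lambda_j^\nu b_j$, define

$$
E=\sum_{j\in J}\omega_jh_j^2+\operatorname{dist}^2\big(0,\operatorname{conv}(\{a\}\cup\{P^\nu\}_\nu)\big)+\|a\|^2\sum_\nu Q(1-A^\nu). \tag{5}
$$

At a lower level feasible point, let $J_0$ be the active set. Convexity gives

$$
b_j\cdot(\hat y-y)<0,\qquad j\in J_0. \tag{6}
$$

**Lemma 2.4** *Let $E$ be given by* (4) *and* (5)*. If $(x^\kappa,y^\kappa)\to(x,y)$ and $E(x^\kappa,y^\kappa,z^\kappa)\to0$, then $y$ solves the lower level at $x$. The sequence $z^\kappa$ need not be bounded.*

*Proof* Since $\omega_j\ge1$ when $h_j\ge0$, the first term of (5) gives $h_j(x,y)\le0$. If $h_j(x,y)<0$, it gives $\omega_j\to0$. In that case $z^\kappa$ is bounded along the indices with $\omega_j>0$, so $\lambda_j^\nu\to0$ by (4).

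If $a=0$ at $(x,y)$, then $y$ is optimal. Otherwise, the last term gives $A^\nu\ge1/2$ for all $\nu$ and large $\kappa$. The middle term then gives numbers $\mu_0,\mu_j\ge0$, depending on $\kappa$, with

$$
\mu_0a+\sum_j\mu_jb_j\to0,\qquad \mu_0+\sum_j\mu_j\ge\tfrac12,\qquad \mu_j\to0\quad(j\notin J_0).
$$

Normalize their sum to one and pass to a convergent subsequence. This yields a nontrivial relation $\mu_0a+\sum_{j\in J_0}\mu_jb_j=0$ at $(x,y)$. By (6), $\mu_0>0$. So the KKT conditions hold. ∎

For $z\in R^{m-1}$, put $\bar z=(z,0)$ and

$$
u^\pm=a\pm\|a\|e_m,\qquad \eta^\pm(z)=(a\cdot u^\pm)\bar z-(a\cdot\bar z)u^\pm,\qquad \lambda_j^\pm=\omega_j\big(1+\eta^\pm(z)\cdot b_j\big)_+ .
$$

**Theorem 2.5** *With the weights $\lambda^0,\lambda^+,\lambda^-$, formula* (5) *is a valid additive residual with $k=m-1$ and $r=3m+4$. Its maps $\Phi$ and $\psi$ are continuous and semialgebraic. Hence $m-1$ is the least number of auxiliary variables in a valid additive residual with continuous tame $\psi$.*

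*Proof* The regularity, the number of sums, and (4) follow from the formulas. By Lemma 2.4, every accepted point is a solution.

Conversely, let $y$ be a solution. For large $\|z\|$, the vector $\omega$ is the indicator of $J_0$, so the first term of (5) vanishes. If $a=0$, the other terms vanish too. Let $a\ne0$. The KKT conditions give $-a=\sum_{J_0}\mu_jb_j$ with $\mu\ge0$ and $\mu\ne0$. So every $\eta\perp a$ has $\eta\cdot b_j\ge0$ for some $j\in J_0$. Since $\eta^\pm(z)\perp a$, we get $A^0,A^\pm\ge1$, and the last term vanishes.

Let $\hat b_j$ be the projection of $b_j$ onto $a^\perp$. For $\eta\in a^\perp$, put

$$
G(\eta)=\sum_{J_0}Q(1+\eta\cdot\hat b_j),\qquad \hat P(\eta)=\tfrac12\nabla G(\eta)=\sum_{J_0}(1+\eta\cdot\hat b_j)_+\hat b_j .
$$

We claim that $0\in\operatorname{conv}\{\hat P(0),\hat P(\eta)\}$ for vectors $\eta$ of arbitrarily large norm.

Suppose first that some nonzero $\eta_1\in a^\perp$ has $\eta_1\cdot\hat b_j\le0$ for all $j\in J_0$. The infimum of $G$ is the squared distance from $(1,\dots,1)$ to a polyhedral cone, so it is attained at some $\eta_0$. For $t\ge0$ we have $G(\eta_0+t\eta_1)\le G(\eta_0)$. Hence $\hat P(\eta_0+t\eta_1)=0$, as required.

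If there is no such $\eta_1$, then $G$ grows quadratically. The claim is trivial when $\hat P(0)=0$. Otherwise, for $t>0$, a minimizer $\eta_t$ of $G(\eta)+2t\hat P(0)\cdot\eta$ satisfies $\hat P(\eta_t)=-t\hat P(0)$. This forces $\|\eta_t\|\to\infty$ as $t\to\infty$, and proves the claim.

Choose a sign with $\|a\|\pm a_m>0$. Then $u_m^\pm\ne0$ and $a\cdot u^\pm\ne0$. If $\eta^\pm(z)=0$, its last coordinate gives $a\cdot\bar z=0$, and so $z=0$. Thus $\eta^\pm$ is a linear isomorphism from $R^{m-1}$ onto $a^\perp$.

By the claim, there are arbitrarily large $z$ for which a convex combination of $P^0$ and $P^\pm$ equals $-\beta a$ for some real $\beta$. By (6), both this combination and $-a$ have negative inner product with $\hat y-y$. So $\beta>0$, and the middle term of (5) vanishes. The final assertion follows from Theorem 2.3. ∎

This residual repairs the scheme of [9, Section 3]. Since $z$ ranges over an unbounded set, we use approximate minimizers.

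**Additive Objective Penalty Algorithm**

**Step 1** Fix $M_1<0$ and $\alpha>1$, and set $\kappa=1$.

**Step 2** Find $(x^\kappa,y^\kappa,z^\kappa)$ at which $F(\cdot\,;M_\kappa)$ is within $1$ of its infimum.

**Step 3** Set $M_{\kappa+1}=\alpha M_\kappa$, increase $\kappa$ by one, and return to Step 2.

**Theorem 2.6** *Suppose that $f_1$ and $g_i$ are continuous, $f_1\to+\infty$ as $\|(x,y)\|\to\infty$, and* (BP) *is feasible. Let $E$ be a valid residual of the form* (4)–(5)*. Then $\{(x^\kappa,y^\kappa)\}$ is bounded, and each of its limit points solves* (BP)*.*

*Proof* Let $f_{\min}$ be the unconstrained minimum of $f_1$, and let $f'$ be its value at any feasible point of (BP). Let $R_\kappa$ be the bracket in (2) at the $\kappa$-th iterate. For $M=M_\kappa<f_{\min}$, validity gives

$$
(f_1(x^\kappa,y^\kappa)-M)^2+M^2R_\kappa\le(f'-M)^2+1 .
$$

Consequently,

$$
f_1(x^\kappa,y^\kappa)\le f'+\frac1{2(f'-M)},\qquad R_\kappa\le\frac{(f'-M)^2-(f_{\min}-M)^2+1}{M^2}\to0 .
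$$

The first inequality gives boundedness, and $f_1\le f'$ at every limit point. The second, with Lemma 2.4, shows that every limit point is feasible. ∎

**Example 1** Consider the problem

$$
\min_{x,y}\ x^2+\|y\|^2\quad\text{s.t.}\quad y\in\arg\min_{y'}\{(y'_1-x)^2+(y'_2+1)^2\mid -y'_2\le0\}.
$$

The lower level solution is $y=(x,0)$. For $N<0$, a zero of (1) would need both $y_2\ge0$ and $y_2=-1$. So (1) has no zero, contrary to Lemma 3.3 of [9]. At $y=(x,0)$ we have $a=(0,2)$ and $b_1=(0,-1)$. All three weights in Theorem 2.5 equal $1$ there, and (5) vanishes.

## 3 Additive Penalty Function with Nested Sums

A summand may itself contain sums over the constraints. A residual of *depth* $\ell$ is defined by

$$
w_1=z,\qquad S_l=\sum_{j\in J}\psi_l(D_0,D_j,w_l),\qquad w_{l+1}=(w_l,S_l)\quad(l=1,\dots,\ell),
$$

and $E=\Phi(D_0,w_{\ell+1})$. Now $r$ is the total number of scalar sums. Acceptance and validity are defined as before. The proof of Theorem 2.3 no longer applies, because earlier sums can move the singularities of later summands. We will show that each stage can locate the minima of at most $k$ further lists, until at most $k+1$ remain.

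We use the semialgebraic preparation theorem[19]. It states that every semialgebraic function $\varphi(w,t)$ has a finite cell decomposition such that, on each band,

$$
\varphi(w,t)=A(w)\,|t-\xi(w)|^\beta\,U(w,t),\qquad \tfrac12\le U\le2 .
$$

Here $\beta$ is rational, and $A$, $U$, and the *center* $\xi$ are semialgebraic. Below, partially defined functions, including derivatives and boundaries, are extended by zero. The next lemma is a Remez-type inequality, proved by the classical method of division and differentiation.

**Lemma 3.1** *For semialgebraic functions $\varphi_1(w,t),\dots,\varphi_r(w,t)$ there are a constant $C$ and a finite set $\Xi$ of semialgebraic functions of $w$ with the following property. Let $0<\rho,\delta\le1$, and suppose that $|\xi(w)-c|>2\rho$ for all $\xi\in\Xi$. Let $Z\subset K=[c-\rho,c+\rho]$ consist of at least $2^r$ points at mutual distances at least $\delta$. Then every linear combination $\varphi$ of the functions $\varphi_i(w,\cdot)$ satisfies*

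$$
\max_K|\varphi|\le C\delta^{-r}\max_Z|\varphi| .
$$

*Proof* We use induction on $r$, the case $r=0$ being trivial. Take a cell decomposition on which $\varphi_1$ is prepared and all $\varphi_i$ are analytic. Let $\Xi$ contain its boundaries and centers, together with the sets given by induction for $(\varphi_i)_{i\ge2}$ and for $(\partial_t(\varphi_i/\varphi_1))_{i\ge2}$.

The segment $\{w\}\times K$ lies in one band. On it, the distance to the center varies by a factor of at most $3$. If $\varphi_1$ vanishes identically on $K$, induction applies directly. Otherwise $0<\max_K|\varphi_1|\le C_1\min_K|\varphi_1|$, where $C_1$ depends only on the decomposition.

Put $\mu=\max_Z|\varphi|/\min_K|\varphi_1|$. Apply the mean value theorem to $2^{r-1}$ disjoint pairs of consecutive points of $Z$. This gives $2^{r-1}$ points, at mutual distances at least $\delta$, where $|(\varphi/\varphi_1)'|\le2\mu/\delta$. By induction, $|(\varphi/\varphi_1)'|\le C_2\mu\delta^{-r}$ on $K$. Integrating from a point of $Z$ and multiplying by $\varphi_1$ gives the inequality. ∎

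**Theorem 3.2** *Suppose that $\Phi,\psi_1,\dots,\psi_\ell$ are semialgebraic, not necessarily continuous, and that $k\ell\le m-3$. Let $q=(k\ell+2)(1+\ell2^r)$. Among the test problems with $q$ constraints, if $E$ accepts the origin whenever it is a solution, then $E$ also accepts it in one where it is not. Hence every valid semialgebraic residual of depth $\ell$ has*

$$
k\ell\ge m-2 .
$$

*Proof* Put $d=k\ell+2$ and $p=2^r$. For $0<\sigma<1$, let $\rho_l=\sigma^{(r+2)^l}$, so that $\rho_l=\rho_{l-1}^{\,r+2}$. All constants in $O(\cdot)$ are independent of $\sigma$.

(i) *The test problems.* Let $c\in H$ have $c_1,\dots,c_{d-1}\in(0,1)$. The list $T_i$ consists of $c_i$ and, for each *level* $l=1,\dots,\ell$, the entries

$$
c_i+\rho_ls_{ilj},\qquad s_{ilj}\in\Big(\frac{2j-1}{2p},\frac jp\Big),\quad j=1,\dots,p .
$$

The entries of level $l$ lie in $(c_i,c_i+\rho_l)$, at mutual distances at least $\rho_l/(2p)$. The parameter $u=(c_1,\dots,c_{d-1},s)$ ranges over a fixed open box $\Omega$. The origin solves all these problems. By semialgebraic choice[17], there is a semialgebraic $z(u,\sigma)$ with $E=0$. Every $w_l$ is then a semialgebraic function of $(u,\sigma)$.

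Let $\psi_{il}(w_l,t)$ be the value of $\psi_l$ for the constraint with gradient $(v_i,t,-1)$, and fix an analytic cell decomposition for it. Put $\gamma_{il}=(\psi_{i1},\dots,\psi_{il})$, a function of $(w_l,t)$. Let $\Xi_l$ contain, for all $i$, the boundaries for $\psi_{i1},\dots,\psi_{il}$ and the set that Lemma 3.1 gives for the components of $\partial_t\gamma_{il}$. Define

$$
U_0=\{1,\dots,d\},\qquad U_l=\{i\mid |\xi(w_l)-c_i|>2\rho_l\ \text{ for all }\xi\in\Xi_l\}.
$$

We will choose $\sigma$ and $u$ so that $U_\ell\ne\emptyset$.

(ii) *The choice of $u$.* For each $i$, $l$, and $\xi\in\Xi_l$, let $\Delta$ be $(\xi(w_l)-c_i)/\rho_l$ truncated to $[-3,3]$. This function is semialgebraic in $(u,\sigma)$. So, on each segment of $\Omega$ parallel to an axis, it has a bounded number of continuous monotone pieces, uniformly in the segment and in $\sigma$. By Fubini's theorem, $\int_\Omega\|\nabla_u\Delta\|=O(1)$. By Markov's inequality, these finitely many gradients are simultaneously $O(1)$ on a set of positive measure.

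For fixed $\sigma$, almost every $u$ has a neighborhood on which the following hold:

- all $w_l$ are analytic;
- for each entry $t$ of $T_i$, the point $(w_l,t)$ stays in one cell for $\psi_{il}$;
- $w_l$ stays in one cell on which all $\xi\in\Xi_l$ are analytic.

Choose such a $u$ in the above set of positive measure, and take all differentials with respect to $u$ at that point. For each $i\notin U_l$ there is then a $\xi_i\in\Xi_l$ with

$$
\mathrm d\big(\xi_i(w_l)\big)=\mathrm dc_i+O(\rho_l). \tag{7}
$$

(iii) *Differentials of the sums.* An analytic function on a cell extends locally to an open set. On a band, the extension has the same $t$-derivative. By the chain rule, each component of $\mathrm dS_l$ is therefore a linear combination of the components of $\mathrm dw_l$ and the differentials $\mathrm dt$ of the entries. The coefficient vector of $\mathrm dt$ is $\partial_t\psi_{il}(w_l,t)$ whenever $t\in T_i$ and $(w_l,t)$ lies in a band.

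Substitute repeatedly. Every linear combination of the components of $\mathrm dw_l$ takes the form

$$
\beta\cdot\mathrm dz+\sum_t\varphi_t\,\mathrm dt, \tag{8}
$$

where the sum is over all entries of all lists. For $l=1$, all $\varphi_t$ are zero. For $l\ge2$, there is a vector $\theta$ such that

$$
\varphi_t=\theta\cdot\partial_t\gamma_{i,l-1}(w_{l-1},t)\qquad\text{if } i\in U_{l-1},\ t\in T_i,\ t\le c_i+\rho_{l-1}. \tag{9}
$$

The quantities $\beta\in R^k$, $\theta$, and $\varphi_t$ depend linearly on the coefficients of the combination. This applies in particular to each $\mathrm d(\xi_i(w_l))$.

(iv) *One stage.* We claim that, for small $\sigma$, if $|U_{l-1}|\ge k+2$ then $|U_{l-1}\setminus U_l|\le k$. Suppose not. Take $\Lambda\subset U_{l-1}\setminus U_l$ with $k+1$ elements, and $i_0\in U_{l-1}\setminus\Lambda$.

The vectors $\beta_i\in R^k$ belonging to $\mathrm d(\xi_i(w_l))$, $i\in\Lambda$, are linearly dependent. Choose $\alpha_i$ with $\sum_{\Lambda}\alpha_i\beta_i=0$ and $\alpha_{i_1}=\max_i|\alpha_i|=1$ for some $i_1\in\Lambda$. By (7) and (8),

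$$
\sum_{i\in\Lambda}\alpha_i\,\mathrm dc_i+O(\rho_l)=\sum_t\varphi_t\,\mathrm dt. \tag{10}
$$

Let $l\ge2$. For an entry $t$ of level $l'\le l-1$, comparison of the coefficients of its own variable $s_{il'j}$ gives $\rho_{l'}\varphi_t=O(\rho_l)$. Hence $\varphi_t=O(\rho_{l-1}^{\,r+1})$. For $i\in U_{l-1}$, apply Lemma 3.1 to the function in (9), taking for $Z$ the entries of level $l-1$. It shows that this function is $O(\rho_{l-1})$ on $[c_i,c_i+\rho_{l-1}]$, which contains all remaining entries of $T_i$. Thus

$$
\varphi_t=O(\sigma)\qquad\text{for all } t\in T_i,\ i\in U_{l-1}.
$$

This is also true for $l=1$.

Evaluate (10) in the direction that raises $c_{i_1}$ and lowers $c_{i_0}$ at unit speed, keeping $s$ and the other $c_i$ fixed. This direction is tangent to $H$. The left side is $1+O(\sigma)$ and the right side is $O(\sigma)$. This contradiction proves the claim.

(v) *The false acceptance.* By (iv) and induction, $|U_l|\ge d-kl$ for $l\le\ell$. So there is an $i\in U_\ell$. The curve $\gamma=\gamma_{i\ell}(w_\ell,\cdot)$ is analytic on $[c_i,c_i+\rho_\ell]$. By Lemma 3.1, a vector orthogonal to $\gamma'$ at the entries of level $\ell$ is orthogonal to $\gamma'$ on this whole interval. Lemma 2.2 therefore replaces $c_i$ and those entries by points larger than $c_i$ with the same sum of $\gamma$.

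Keep the same $z$. Then $S_1$ is unchanged, hence so are $w_2$ and $S_2$, and so on up to $S_\ell$. Thus $E$ still accepts the origin, which is no longer a solution by Lemma 2.1. ∎

The factor $\ell$ in this bound cannot be removed, because one variable can select a different constraint at every stage.

**Theorem 3.3** *For every $\ell\ge1$ there is a valid residual of depth $\ell$, with continuous semialgebraic $\Phi,\psi_1,\dots,\psi_\ell$, that has $k=\lceil(m-1)/\ell\rceil+1$. It is of the form* (4)–(5)*, so Theorem* 2.6 *applies to it.*

*Proof* Let $p=\lceil(m-1)/\ell\rceil$ and $z=(\tau,\zeta_{11},\dots,\zeta_{p1})$. Put $\pi(b)=(\tau,\tau^2,\dots,\tau^m)\cdot b$ and $\chi(t)=\min\{1,(2-|t|)_+\}$. For $i=1,\dots,p$ and $l=1,\dots,\ell$, define

$$
\lambda_j^{il}=\omega_j\,\chi\big(\zeta_{il}-\pi(b_j)\big),\qquad
\zeta_{i,l+1}=\tau^{m+1}\Big(\zeta_{il}-\frac{\pi(P^{il})}{\max\{A^{il},1\}}\Big).
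$$

Use these weights and $\lambda^0=\omega$ in (5). They satisfy (4), and the residual has depth $\ell$ and the stated regularity. By Lemma 2.4, it accepts only solutions.

Let $y$ be a solution. As in Theorem 2.5, we may assume $a\ne0$. The cone generated by the active gradients is closed and contains $-a$. By (6), there is a largest $t\ge0$ for which it contains $-a-t\sum_{J_0}b_j$. This point is not interior to the cone. By Carathéodory's theorem, it is a nonnegative combination of at most $m-1$ active gradients. Since $p\ell\ge m-1$, we can include them in an array $(b^{il})$ of active gradients, with repetitions allowed.

Take $\tau$ so large that:

- $\omega$ is the indicator of $J_0$ whenever $\|z\|\ge\tau$;
- $|\pi(b_j)|+1\le\tau^{m+1}$ for all $j$;
- distinct gradients have values of $\pi$ at least $3$ apart.

Define backwards

$$
\zeta^*_{i\ell}=\pi(b^{i\ell}),\qquad \zeta^*_{il}=\pi(b^{il})+\tau^{-m-1}\zeta^*_{i,l+1}.
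$$

Then $|\zeta^*_{il}-\pi(b^{il})|\le1$ for all $l$. Set $\zeta_{i1}=\zeta^*_{i1}$. If $\zeta_{il}=\zeta^*_{il}$, then $\lambda^{il}$ is the indicator of the active constraints with gradient $b^{il}$. So $A^{il}\ge1$ and $P^{il}=A^{il}b^{il}$, which gives $\zeta_{i,l+1}=\zeta^*_{i,l+1}$ for $l<\ell$.

By induction, this holds at every stage. Hence $-a$ is a nonnegative combination of $P^0$ and the $P^{il}$, and all terms of (5) vanish. ∎

In particular, two auxiliary variables suffice at depth $m-1$, while for $m\ge3$ no semialgebraic residual of any fixed depth is valid without one. For $\ell\ge2$, the bounds of Theorems 3.2 and 3.3 differ by one, or by two when $\ell$ divides $m-2$. We leave the exact value open.

The test problems have many active constraints at one point, which the Slater condition permits. The lower bounds do not cover summands that depend on the index $j$, maxima or products over $j$, or residuals that are correct only in a limit. Whether similar bounds hold for these wider classes remains to be studied.
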